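# THE PROBABILITY THAT A MOMENT RELAXATION IS EXACT: OPTIMAL EXPONENTS UNDER A CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lasserre's hierarchy for minimizing a polynomial $p(x)+c\cdot x$ on a fixed compact set $K$ with an Archimedean description, where $c$ is uniformly distributed in a cube. Assume that, for every $c$ in the cube, the gradients of the active constraints are linearly independent at the global minimizers. We show that the relaxation of order $N$ is exact, and returns the minimizer, except with probability $O(N^{-4}\log^7N)$. Its mean error is $O(N^{-8}\log^{12}N)$. If the constraint qualification holds throughout $K$ and two inequality constraints are active at a common point, then, for an open set of polynomials $p$, neither of the exponents 4 and 8 can be increased.

**Key words.** global optimization, moment relaxations, sums of squares, finite convergence, smoothed analysis

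**AMS subject classifications.** 90C22, 90C23, 14P10

## 1. Introduction.

Let $K=\{x\in\mathbb R^n: g_1(x)\ge0,\dots,g_r(x)\ge0\}$ be a nonempty compact set defined by polynomials. For a polynomial $p$, consider the problem

$$p^*:=\min_{x\in K}p(x). \tag{1.1}$$

Using Putinar's theorem [16], Lasserre [10, Theorem 4.2] proved that, under an Archimedean assumption, the values of a sequence of semidefinite relaxations increase to $p^*$. He also observed that the sequence is often finite. We ask how often it has stopped at a prescribed order $N$.

The error at order $N$ was first bounded by Nie and Schweighofer [15], and a polynomial rate was obtained by Baldi and Mourrain [3]. Recently, Blomenhofer et al. [5] announced the optimal worst-case rates, with Lean certificates. These are $N^{-2}\log^4N$ in general, and $N^{-4}$ under the linear independence constraint qualification (LICQ).

Less is known about exactness. Building on Scheiderer [18] and Marshall [12], Nie [14] proved finite convergence for generic data; see Lee and Pham [11] for generic perturbations. These results give no order. Huang [8] bounds the order under the classical optimality conditions, by an expression that is exponential in the condition parameters.

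The closest work is that of Baldi, Kozhasov, and Slot [2] on Gaussian forms on the sphere. They prove that the error is smaller than any fixed power of $1/N$ outside an event of probability $O(N^{-2/3+\epsilon})$. They also announce, with a Lean certificate, a mean error of order $N^{-32}$, up to logarithms, for Kostlan forms of even degree at least 4 on spheres of dimension at least 4. These estimates concern the size of the error, and all coefficients are random.

In this paper we bound the probability that the relaxation is not *exact*, on general sets, when only the $n$ linear coefficients are random. Put $p_c(x):=p(x)+c\cdot x$, with $c$ uniform in a cube. Assume that the description of $K$ is Archimedean and that LICQ holds at the global minimizers of all these $p_c$. Theorem 4.3 gives

$$\operatorname{Prob}\{\text{order $N$ is not exact}\}\le C\frac{\log^7N}{N^4},\qquad \mathbb E[\text{error at order }N]\le C\frac{\log^{12}N}{N^8}$$

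for large $N$. No second order condition, strict complementarity, or uniqueness is assumed. The second exponent is twice the optimal worst-case exponent under LICQ.

Theorem 5.2 gives lower bounds of order $N^{-4}$ and $N^{-8}$, for an open set of $p$, whenever two inequality constraints meet at a point satisfying LICQ. In particular, 4 and 8 are the true exponents for Gaussian quadratic programs on a simple polytope of dimension at least 2. We do not improve the exponent 32 of [2] on the sphere, but we show that it does not extend to such sets. To our knowledge, no polynomial bound on the probability of inexactness was available for general $K$.

The main point is that degeneracy in *one* direction costs only a logarithm in the degree. A certificate of degree about $1/s$ can be obstructed only where the objective is flat at scale $s$ in *two* directions, and this has probability about $s^4$. The local analysis is a holomorphic version of the Fefferman–Phong decomposition [6] that keeps track of reflections. The passage from smooth to polynomial squares by truncating Fourier series follows Bach and Rudi [1]. Analytic sums of squares are used for degree bounds by Zhao and Gan [20], and a transfer of error bounds from the cube to sets satisfying LICQ is announced in [5]. We prove the versions that we need.

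Section 2 contains the notation and a gluing result. Section 3 treats the cube, section 4 general constraints, and section 5 the lower bounds.

## 2. Notation and preliminary results.

Put $g_0:=1$ and

$$\mathcal M_N:=\Big\{\sum_{j=0}^r\sigma_jg_j:\ \sigma_j\text{ is a sum of squares},\ \deg\sigma_jg_j\le2N\Big\}.$$

Throughout, the description of $K$ is *Archimedean*: $R^2-|x|^2$ belongs to some $\mathcal M_N$, for some $R>0$. This is equivalent to Assumption 4.1 of [10]. After scaling, $R=1$. Then $K\subset B^n:=[-1,1]^n$, and the polynomials $1-x_i^2$ lie in a fixed $\mathcal M_N$.

An equation $h=0$ is entered as a pair of constraints $\pm h$. We denote the equations by $h_1,\dots,h_e$ and call the remaining constraints *inequalities*. A point of $K$ is *regular* if the gradients of the $h_l$ and of the active inequalities are linearly independent there.

For an objective $q$, the relaxation of order $N$ in [10] and its dual are

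$$\inf\{L(q): L\in\mathbb R[x]_{2N}^*,\ L(1)=1,\ L\ge0\text{ on }\mathcal M_N\},\qquad \rho_N(q):=\sup\{\lambda:q-\lambda\in\mathcal M_N\}.$$

The quantity $e_N(q):=q^*-\rho_N(q)$ bounds the error of both. We say that *order $N$ solves $q$* if

$$q-q(z)-\kappa|x-z|^2\in\mathcal M_N\quad\text{for some }z\in K\text{ and }\kappa>0. \tag{2.1}$$

In this case $z$ is the unique global minimizer, and both programs attain the value $q^*$. Moreover, every optimal $L$ has $L(|x-z|^2)=0$, and hence $L(x_i)=z_i$. For fixed $N$, condition (2.1) is semialgebraic in $q$, and so measurable.

The letters $C$ and $b$ denote large and small positive constants, which may change from line to line. For real $a$, let $D(a,t)$ be the open complex polydisc with center $a$ and radius $t$. Unless stated otherwise, holomorphic functions are real at real points. For a vector $u\in\ell^2$ we write $u^2:=\sum u_l^2$, and $\|u\|$ is its Hermitian norm. At complex points, $|x-z|^2$ means the polynomial $\sum(x_i-z_i)^2$. The *1-jet* of a function at a point consists of its value and gradient. In $k$ variables, $\|\cdot\|_*$ is the norm of $C^{k+3}(B^k)$.

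We first show how to absorb a small remainder. Certificates for $1\pm T_\alpha$, with $T_\alpha$ a product of Chebyshev polynomials, are used in a similar way by Gribling, de Klerk, and Vera [7].

**LEMMA 2.1.** *There is a constant $C_k$ with the following property. Let $E$ be holomorphic and bounded on $D(0,20)\subset\mathbb C^k$, with zero 1-jet at $w\in B^k$, and let $\lambda\ge C_k\|E\|_*$. Then*

$$E+\lambda|y-w|^2=u_0^2+\sum_{i=1}^k(1-y_i^2)u_i^2\quad\text{on }D(0,2),$$

*with holomorphic vectors $u_i$ satisfying $\sum\|u_i\|^2\le C_k(\lambda+\sup_{D(0,20)}|E|)$. If $E$ is a polynomial of degree at most $m$, with $m\ge1$, the $u_i$ may be taken to be polynomials of degree at most $m$.*

*Proof.* Taylor's formula gives

$$E=\sum_{i,j}(y_i-w_i)(y_j-w_j)E_{ij},\qquad E_{ij}(y)=\int_0^1(1-t)\,\partial_i\partial_jE(w+t(y-w))\,dt.$$

Expand $E_{ij}=\sum_\alpha e_\alpha T_\alpha$, where $T_\alpha(y)=\prod_lT_{\alpha_l}(y_l)$. Parseval's identity for the derivatives of $E_{ij}(\cos\theta)$ and the Cauchy–Schwarz inequality give $\sum|e_\alpha|\le C\|E\|_*$. The Bernstein ellipse of parameter 30 lies in the disc of radius 16, so also $|e_\alpha|\le C\,30^{-|\alpha|}\sup|E|$.

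Let $X=y_i-w_i$, $Y=y_j-w_j$, and $T=\pm T_\alpha$, with the sign of $e_\alpha$. Then

$$XYT+\tfrac12(X^2+Y^2)=\tfrac14(X+Y)^2(1+T)+\tfrac14(X-Y)^2(1-T),$$

$$2(1\pm T)=(1\pm T)^2+\sum_l(1-y_l^2)\,U_{\alpha_l-1}(y_l)^2\prod_{l'<l}T_{\alpha_{l'}}(y_{l'})^2,$$

where the $U_m$ are the Chebyshev polynomials of the second kind and $U_{-1}=0$. Multiply the first identity by $|e_\alpha|$, insert the second, and sum over $\alpha,i,j$. The unused part of $\lambda|y-w|^2$ is a sum of squares. On the disc of radius 2 we have $|T_m|,|U_{m-1}|\le5^m$. Since $25<30$, convergence and the norm bound follow. The degree bound is clear from the formulas. $\square$

A *local certificate of size $S$* for $f$ on a polydisc is an identity

$$f=\sum_{j=0}^rg_ju_j^2$$

there, with holomorphic vectors $u_j$ satisfying $\sum\|u_j\|^2\le S$. Local certificates can be added, and multiplied by sums of squares. They can also be glued.

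**PROPOSITION 2.2.** *Fix finitely many polydiscs $D(a,t_a)$ covering $[-2,2]^n$. Let $T\ge1$, and let $f$ be a polynomial of degree at most $T$ with a local certificate of size $e^T$ on every $D(a,8t_a)$. Then*

$$f+e^{-T}|x-z|^2\in\mathcal M_N\quad\text{for all }z\in K\text{ and }N\ge CT,$$

*where $C$ depends only on the constraints and the polydiscs.*

*Proof.* Call $a$ *near* if $z\in D(a,2t_a)$. Replace the vectors of the certificate at $a$ by their Taylor polynomials of degree $m\ge T$ at $a$. On $D(a,4t_a)$ this changes them by at most $e^{T/2}2^{-m}$. If $a$ is near, add affine vectors, of size at most $Ce^{T/2}2^{-m}$, to restore their 1-jets at $z$.

The square of a polynomial with real coefficients in $\ell^2$ has a positive semidefinite Gram matrix. So we obtain $f_a\in\mathcal M_{Cm}$ with

$$|f-f_a|\le Ce^T2^{-m}\ \text{ on }D(a,2t_a),\qquad |f|+|f_a|\le e^{T+Cm}\ \text{ on }B^n.$$

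If $a$ is near, $f-f_a$ has zero 1-jet at $z$.

Partition $[-2,2]^n$ into Borel sets $V_a\subset D(a,t_a)$. For an integer $\ell$, let

$$k_\xi(x):=\gamma\Big(1-\frac{|x-\xi|^2}{9n}\Big)^\ell,$$

where $\gamma\le C\ell^{n/4}$ is chosen so that the integral of $k_\xi(x)^2$ over $\{\xi:|x-\xi|^2\le9n\}$ is 1. Put

$$\varphi_a:=\int_{V_a}k_\xi^2\,d\xi\ \text{ if $a$ is near},\qquad \varphi_a:=\int_{V_a}\big(k_\xi-k_\xi(z)\big)^2d\xi\ \text{ otherwise}.$$

These polynomials are sums of squares. In the second case, $\varphi_a$ has zero 1-jet at $z$, and $k_\xi(z)\le Ce^{-b\ell}$ for $\xi\in V_a$. With $\varphi:=\sum\varphi_a$ we therefore have

$$|\varphi-1|\le Ce^{-b\ell}\ \text{ on }B^n,\qquad \varphi_a\le Ce^{-b\ell}\ \text{ on }B^n\setminus D(a,2t_a).$$

For large $\ell$, let $\psi$ be the affine function with the same 1-jet at $z$ as $\varphi^{-1/2}$. By Markov's inequality, $|\psi-1|\le C\ell^2e^{-b\ell}$ on $B^n$. The polynomial

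$$E:=f-\psi^2\sum_a\varphi_af_a=(1-\psi^2\varphi)f+\psi^2\sum_a\varphi_a(f-f_a)$$

has zero 1-jet at $z$.

Take $\ell$ to be a large constant multiple of $m$. Then $\deg E\le Cm$ and $|E|\le Ce^T2^{-m}$ on $B^n$. Markov's inequality gives $\|E\|_*\le Cm^{2n+6}e^T2^{-m}$, which is at most $e^{-T}/C_n$ for $m=\lceil C'T\rceil$ with $C'$ large. By Lemma 2.1, $E+e^{-T}|x-z|^2\in\mathcal M_{Cm}$, and the result follows. $\square$

## 3. The case of the cube.

In this section $f$ is holomorphic on $D(0,20)\subset\mathbb C^k$, bounded there by $A$, and nonnegative on $B^k$. Constants depend only on $k$ and $A$. Put

$$F(\theta):=f(\cos\theta_1,\dots,\cos\theta_k).$$

We decompose $F$ by removing one variable at a time.

**LEMMA 3.1.** *For all sufficiently small $\delta>0$, depending only on $k\ge1$, the following holds. Let $G$ be holomorphic on $D(0,1)\subset\mathbb C^k$ and nonnegative at real points. Suppose that $\sup|G|=1$ and that $G$ is uniformly within $\delta$ of a polynomial of degree at most 3. Then on $D(0,\delta)$ either*

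(i) *$G=v^2$, or*

(ii) *for some $i$, writing $z=(z_i,z')$, we have*

$$G(z)=G(\zeta(z'),z')+(z_i-\zeta(z'))^2v(z)^2,\qquad \partial_iG(\zeta(z'),z')=0,\qquad|\zeta|<1.$$

*Here $v$ and $\zeta$ are scalar holomorphic functions, even in every variable in which $G$ is even. If $G$ is even in $z_i$, then $\zeta=0$.*

*Proof.* Otherwise there are counterexamples $G_\nu$ with $\delta_\nu\to0$. A subsequence converges uniformly to a nonzero polynomial $P$ of degree at most 3 that is nonnegative near $0\in\mathbb R^k$. If $P(0)>0$, the principal square root gives (i) on a fixed polydisc for large $\nu$, a contradiction.

If $P(0)=0$, the lowest homogeneous part of $P$ is nonnegative, and hence has degree 2. So $\partial_iP(0)=0$ and $\partial_i^2P(0)>0$ for some $i$. By Rouché's theorem there are fixed $0<t'<t<1$ such that, for large $\nu$ and $z'\in D(0,t')$, the function $\partial_iG_\nu(\cdot,z')$ has exactly one zero $\zeta(z')$ in $|z_i|<t$. We may also arrange that $\operatorname{Re}\partial_i^2G_\nu>0$ on $D(0,t)$.

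The zero is simple, so $\zeta$ is holomorphic. Its uniqueness gives reality and the symmetries. Taylor's formula then gives (ii) on $D(0,t')$, with $v$ the principal square root of

$$\int_0^1(1-\tau)\,\partial_i^2G_\nu\big(\zeta+\tau(z_i-\zeta),z'\big)\,d\tau .$$

This is again a contradiction. $\square$

Let $0<s<1/2$, and let $\beta,C_0>0$ be constants, to be fixed in the next lemma. We say that $f$ has an *$s$-plateau* if there are

- a set $J\subset\{1,\dots,k\}$ with $|J|\ge2$,
- an open cube $W\subset\mathbb R^J$ of side $2\beta s$, centered in $[0,\pi]^J$, and
- a smooth map $\zeta:W\to\mathbb R^{J^c}$,

such that, with $G(\theta_J):=F(\theta_J,\zeta(\theta_J))$,

$$\partial_iF(\theta_J,\zeta(\theta_J))=0\ \ (i\notin J),\qquad |G|\le C_0s^4,\qquad\|\nabla^2G\|\le C_0s^2\quad\text{on }W. \tag{3.1}$$

By the chain rule, the first condition implies that $\partial_jF=\partial_jG$ on the graph of $\zeta$ for $j\in J$.

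For $\omega\in[0,\pi]^k$, let $I(\omega):=\{i:\omega_i\in\{0,\pi\}\}$. Call a function *admissible at $\omega$* if it is even about $\omega_i$ in each variable $i\in I(\omega)$, with at most one exception, in which it is odd. Allowing only one exception is what avoids products of constraints in the certificate.

**LEMMA 3.2.** *The constants $\beta,C_0$ can be chosen, depending only on $k$ and $A$, so that the following holds. If $f$ has no $s$-plateau, then for every $\omega\in[0,\pi]^k$, the function $F$ is a sum of at most $k+4$ squares of admissible holomorphic functions on $D(\omega,\beta s)$, each bounded by $C$.*

*Proof.* Translate $\omega$ to 0, and let $\delta<1/2$ work in Lemma 3.1 for all dimensions up to $k$. At stage $j$ we have a set $J$ of $k-j$ variables, a radius $t_j\in[\delta^js,1]$, and a holomorphic function $G_j$ on $D(0,t_j)\subset\mathbb C^J$, with these properties:

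1. $G_j$ is nonnegative at real points and even in the variables of $I(\omega)\cap J$, and $|G_j|\le A_jt_j^4$ for a constant $A_j$.
2. $F-G_j$ is a sum of $j$ squares of bounded admissible functions on $D(0,t_j)\subset\mathbb C^k$.
3. At real points, $G_j$ is the restriction of $F$ to a smooth graph on which $\partial_iF=0$ for $i\notin J$.

We start with $G_0=F$, $t_0=1$, and $A_0=A$.

Suppose that $|J|\ge2$. Put $m(t):=\sup_{D(0,t)}|G_j|$ and $A':=16A_j/\delta$. If $m(\delta^js)\le A'(\delta^js)^4$, Cauchy's estimates give (3.1), with $\beta=\delta^k/2$ and a suitable constant $C_0$. This is excluded.

Since $m(t)\le A_jt_j^4$, continuity therefore gives $t\in(\delta^js,t_j/2]$ with $m(t)=A't^4$. On $D(0,t)$, the Taylor terms of $G_j$ of degree at least 4 contribute at most

$$A_jt_j^4\sum_{l\ge4}(t/t_j)^l\le2A_jt^4\le\delta\,m(t).$$

So Lemma 3.1 applies to $G_j(tz)/m(t)$. In case (i) we are done. In case (ii) we split off one admissible square, of modulus at most $2m(t)$, and let $G_{j+1}$ be the restriction of $G_j$ to $\theta_i=t\zeta(\theta'/t)$. Properties 1–3 hold with $t_{j+1}=\delta t$ and $A_{j+1}=A'\delta^{-4}$. For property 3, note that the new graph lies in the old one, where $\partial_iF=\partial_iG_j$.

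The case $J=\emptyset$ and the case $G_j=0$ are trivial, so there remains $|J|=1$ with $G_j\not\equiv0$. Choose a disc centered at 0, of radius between $t_j/2$ and $t_j$, with no zero of $G_j$ on its boundary. The real zeros have even order, and the others come in conjugate pairs. Let $\Pi$ be the (nonreal) Blaschke product of this disc formed with half of each real zero and one zero from each pair. Put $\Pi^\sharp(z):=\overline{\Pi(\bar z)}$.

The quotient $G_j/(\Pi\Pi^\sharp)$ has no zeros and is positive on the real diameter. By the maximum principle it is bounded by $\sup|G_j|$. If $v$ is its square root, then

$$G_j=\Big(v\,\frac{\Pi+\Pi^\sharp}2\Big)^2+\Big(v\,\frac{\Pi-\Pi^\sharp}{2\mathrm i}\Big)^2.$$

If the remaining variable lies in $I(\omega)$, average this identity over $z\mapsto-z$. This replaces each of the two functions by its even and odd parts, which are admissible. $\square$

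**PROPOSITION 3.3.** *Let $s,\kappa\in(0,1/2)$ and $w\in B^k$. If $f$ has no $s$-plateau, then*

$$f+\kappa|y-w|^2=u_0^2+\sum_{i=1}^k(1-y_i^2)u_i^2\quad\text{on }D(0,2),$$

*with holomorphic vectors satisfying $\sum\|u_i\|^2\le\exp\big(Cs^{-1}\log^{5/4}(1/(s\kappa))\big)$.*

*Proof.* Fix an even function $\chi$, supported in $[-3/4,3/4]$, with

$$\sum_{l\in\mathbb Z}\chi(t-l)^2=1,\qquad|\chi^{(l)}|\le C^{l+1}\,l!^{5/4}.$$

It is obtained by dividing a bump function of Gevrey class $5/4$ by the square root of the sum of its squared translates. Let $\nu:=\lceil2\pi/(\beta s)\rceil$. For $\omega\in(\pi/\nu)\{0,\dots,\nu\}^k$, put

$$\chi_\omega(\theta):=\prod_i\chi\big(\nu(\theta_i-\omega_i)/\pi\big).$$

This function is supported in $D(\omega,\beta s/2)$. On $[0,\pi]^k$, $F$ is the sum of the squares of the $O(s^{-k})$ functions $V=\chi_\omega v$, where $v$ runs through the functions given by Lemma 3.2 at $\omega$.

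Extend each $V$ from $[0,\pi]^k$ to a $2\pi$-periodic function, oddly in the exceptional variable of $v$ if there is one, and evenly in the others. The extension is smooth, because near each face $V$ either vanishes or already has the required parity. Cauchy's estimates give $|\partial^\alpha V|\le C(C/s)^{|\alpha|}|\alpha|!^{5/4}$. Integrating by parts an optimal number of times, we obtain

$$|\widehat V(\alpha)|\le C\exp\big(-b(s|\alpha|)^{4/5}\big). \tag{3.2}$$

If $V$ is even in all variables, then $V=u(\cos\theta)$, where $u$ is a series in the $T_\alpha$. If $V$ is odd in $\theta_i$, then $V=\sin\theta_i\,u(\cos\theta)$, with $U_{\alpha_i-1}$ in place of $T_{\alpha_i}$. The coefficients satisfy (3.2), and the basis polynomials have $\|\cdot\|_*\le C(1+|\alpha|)^C$. Collecting terms gives

$$f=v_0^2+\sum_i(1-y_i^2)v_i^2\quad\text{on }B^k,$$

with vectors satisfying $\|v_i\|_*\le s^{-C}$.

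Truncate these series at degree $m$, and add affine vectors to restore the 1-jets at $w$. The resulting polynomial vectors $\tilde v_i$ satisfy

$$\|v_i-\tilde v_i\|_*\le s^{-C}\exp\big(-b(sm)^{4/5}\big).$$

The function $E:=f-\tilde v_0^2-\sum(1-y_i^2)\tilde v_i^2$ is holomorphic on $D(0,20)$, is bounded there by $s^{-C}e^{Cm}$, and has zero 1-jet at $w$. For $m=\lceil C's^{-1}\log^{5/4}(1/(s\kappa))\rceil$ with $C'$ large, we have $C_k\|E\|_*\le\kappa$. Now apply Lemma 2.1. $\square$

## 4. General constraints.

Fix $d\ge2$ and a compact set $\mathcal P\subset\mathbb R[x]_d$ such that all global minimizers on $K$ of all members of $\mathcal P$ are regular. Constants may now depend on $\mathcal P$, $d$, and the constraints.

**Charts.** Let $a$ be a regular point, with active inequalities $g_1,\dots,g_{k_0}$, say, and let $k=n-e$. Complete these functions and $h=(h_1,\dots,h_e)$ to a local coordinate system by affine functions $\ell_{k_0+1},\dots,\ell_k$ vanishing at $a$. For small $\eta>0$, put

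$$y_i:=g_i/\eta-1\quad(i\le k_0),\qquad y_i:=\ell_i/\eta\quad(k_0<i\le k).$$

The map $x\mapsto(y,h)$ has a bounded holomorphic local inverse $X$ on $D(0,21)\times D(0,\eta)$. Let $\Phi(y)=\Phi_a(y):=X(y,0)$.

We take $\eta$ so small that the inactive inequalities have real part at least $b$ on the image of $X$. Then $\Phi(B^k)\subset K$. As $\eta\to0$, the matrix $D\Phi/\eta$ tends uniformly to a constant matrix of rank $k$. So we may also assume that

$$\det\big(\partial_i\Phi(y)\cdot\partial_j\Phi(0)\big)_{i,j\in S}\ne0\quad\text{for all }y\in B^k\text{ and }S\subset\{1,\dots,k\}. \tag{4.1}$$

**A covering.** For each $a\in[-2,2]^n$, choose $D_a:=D(a,8t_a)$ as follows.

1. If $a\notin K$, require $\operatorname{Re}g_j\le-b$ on $D_a$ for some $j$.
2. If $a\in K$ is not regular, it minimizes no member of $\mathcal P$. By compactness we can require $\operatorname{Re}(q-q^*)\ge b$ on $D_a$ for all $q$ in a neighborhood of $\mathcal P$.
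3. If $a$ is regular, require $y(x)\in D(y(a),1/2)$, $h(x)\in D(0,\eta/2)$, and $X(y(x),h(x))=x$ on $D_a$. Require also $\operatorname{Re}|x-z|^2\ge b$ on $D_a$ for all $z\in K$ with $y(z)\notin B^k$.

The last requirement can be met. Indeed, $y_i(z)\ge-1$ for $i\le k_0$, so these points $z$ satisfy $\|y(z)-y(a)\|_\infty>1$ and stay away from $a$.

Select finitely many $a$ such that the $D(a,t_a)$ cover $[-2,2]^n$. Let $\mathcal U$ be a bounded neighborhood of $\mathcal P$ on which requirement 2 holds for the selected points. Fix $\beta$ and $C_0$ by Lemma 3.2, where $A$ bounds all the functions $(q-q^*+\lambda)\circ\Phi_a$ with $q\in\mathcal U$ and $0\le\lambda\le1$.

**PROPOSITION 4.1.** *Let $f=q-q^*+\lambda$, with $q\in\mathcal U$ and $0\le\lambda\le1$, and let $s,\kappa\in(0,1/2)$. If none of the finitely many functions $f\circ\Phi_a$ has an $s$-plateau, then*

$$f+\kappa|x-z|^2\in\mathcal M_N\quad\text{for all }z\in K\text{ and }N\ge Cs^{-1}\log^{5/4}\frac1{s\kappa}.$$

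*Proof.* Let $T:=C's^{-1}\log^{5/4}(1/(s\kappa))$ with $C'$ large, so that $T\ge d$ and $e^{-T}\le\kappa/2$. By Proposition 2.2, it suffices to find a local certificate of size $e^T$ for $f+\frac\kappa2|x-z|^2$ on each $D_a$. In case 1, use

$$f=\Big(\frac{f+1}2\Big)^2+g_j\Big(\frac{f-1}{2\sqrt{-g_j}}\Big)^2.$$

In case 2, use $f=(\sqrt f)^2$.

In case 3, we first find local certificates of bounded size for three kinds of functions.

*The functions $1-y_i(x)^2$.* For $i>k_0$ these have positive real part. For $i\le k_0$ they equal $g_i(1-y_i)/\eta$, and $1-y_i$ has positive real part.

*The function $f(x)-f(\Phi(y(x)))$.* Integrating the derivative of $f(X(y,\tau h))$ over $0\le\tau\le1$ expresses it as $\sum h_l\phi_l$, with bounded holomorphic $\phi_l$. Each $\phi_l$ is a difference of two squares, and both $h_l$ and $-h_l$ are constraints.

*The function $C_1|x-z|^2-|y(x)-w|^2$, for a large constant $C_1$ and a suitable $w\in B^k$.* If $y(z)\notin B^k$, take $w=0$; the function then has positive real part. Otherwise take $w=y(z)$, and write $y(x)-y(z)=Y(x,z)(x-z)$ with a polynomial matrix $Y$. The binomial series gives a bounded symmetric holomorphic square root of $C_1I-Y^TY$, and hence a certificate.

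Now apply Proposition 3.3 to $f\circ\Phi$, with this $w$ and with $\kappa/(2C_1)$ in place of $\kappa$. Substituting $y=y(x)$ and using the three certificates gives the result. $\square$

Next we show that plateaus are rare. Recall that $q_c=q+c\cdot x$.

**LEMMA 4.2.** *Fix a cube $\Gamma\subset\mathbb R^n$ and one of the charts $\Phi$. Suppose that $q_c\in\mathcal U$ for all $c\in\Gamma$. The set of $c\in\Gamma$ for which $(q_c-q_c^*)\circ\Phi$ has an $s$-plateau has outer measure at most $Cs^4\log^2(1/s)$, with $C$ independent of $q$ and $s$.*

*Proof.* Take such a $c$. Put $f:=(q_c-q_c^*)\circ\Phi$, and let $F,J,W,\zeta,G$ be as in (3.1).

*Step 1: a critical point.* Let $\ell:=\pi/\lceil2\pi/(\beta s)\rceil$. For $\xi\in\ell(\mathbb Z+\frac12)^J\cap[0,\pi]^J$, let $W_\xi$ be the closed ball with center $\xi$ and radius $\ell/4$. These balls are disjoint and lie in $[\ell/4,\pi-\ell/4]^J$, and $W$ contains one of them.

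Fix a constant $\Lambda$ with $\Lambda\ell^2/16>2C_0s^2$ for all $s$. Then $G+\Lambda s^2|\theta_J-\xi|^2$ attains its minimum over that ball at an interior point. The corresponding point $\theta$ on the graph of $\zeta$ is a critical point of

$$\widetilde F:=F+\Lambda s^2|\theta_J-\xi|^2.$$

*Step 2: its Hessian.* Let $I:=\{i\notin J:\sin\theta_i\ne0\}$, $S:=J\cup I$, and $H:=\nabla^2F(\theta)$. We have

$$\partial_iF=-\sin\theta_i\,(\partial_if)(\cos\theta).$$

If $i\notin S$, the off-diagonal entries in row $i$ of $H$ therefore vanish. If $i\in I$, then $(\partial_if)(\cos\theta)=0$, so all entries in row $i$ are $O(|\sin\theta_i|)$.

Differentiating the identities $\partial_iF=0$ $(i\in I)$ and $\partial_jF=\partial_jG$ $(j\in J)$ along the graph gives

$$H_{IJ}+H_{II}D\zeta_I=0,\qquad H_{JJ}+H_{JI}D\zeta_I=\nabla^2G.$$

By column operations, the Hessian of $\widetilde F$ in the variables $\theta_S$ satisfies

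$$|\det\nabla_S^2\widetilde F|=|\det(\nabla^2G+2\Lambda s^2\,\mathrm{Id})|\,|\det H_{II}|\le Cs^{2|J|}\prod_{i\in I}|\sin\theta_i|. \tag{4.2}$$

*Step 3: change of variables.* Reduce $\theta$ modulo $2\pi$. Fix $J$, $I$, $\xi$, and the values $\theta_i\in\{0,\pi\}$ for $i\notin S$. Write $c=c'+c''$, with $c'$ in the span of the vectors $\partial_j\Phi(0)$, $j\in S$, and $c''$ orthogonal to this span.

The equations $\partial_i\widetilde F=0$, $i\in S$, do not involve the constant $q_c^*$. They are affine in $c'$, with linear part

$$c'\mapsto\big(-\sin\theta_i\ \partial_i\Phi(\cos\theta)\cdot c'\big)_{i\in S}.$$

By (4.1), its determinant has modulus at least $b\prod_{i\in S}|\sin\theta_i|$. Wherever these sines are nonzero, the equations thus define a smooth function $c'=\Psi(\theta_S,c'')$. At the points found in step 1, implicit differentiation and (4.2) give

$$|\det D_{\theta_S}\Psi|\le Cs^{2|J|}\prod_{j\in J}(\sin\theta_j)^{-1}. \tag{4.3}$$

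So $c$ is the image under $(\theta_S,c'')\mapsto\Psi(\theta_S,c'')+c''$ of a point at which (4.3) holds, with $\theta_J\in W_\xi$, $\theta_I\in[0,2\pi]^I$, and $c''$ bounded. The measure of the image of the set of all such points is at most the integral of the Jacobian over that set. Summing over $\xi$, we obtain the bound

$$Cs^{2|J|}\Big(\int_{\ell/4}^{\pi-\ell/4}\frac{dt}{\sin t}\Big)^{|J|}\le C\big(s^2\log(1/s)\big)^{|J|}.$$

There are boundedly many other choices, and $|J|\ge2$. $\square$

We can now prove the main result.

**THEOREM 4.3.** *Let the description of $K$ be Archimedean, let $p\in\mathbb R[x]_d$, and let $\Gamma\subset\mathbb R^n$ be a closed cube. Assume that, for every $c\in\Gamma$, all global minimizers of $p_c$ on $K$ are regular. Then there are $C$ and $N_0$ such that, for $N\ge N_0$,*

(a) $\displaystyle\operatorname{vol}\{c\in\Gamma:\text{order }N\text{ does not solve }p_c\}\le C\,\frac{\log^7N}{N^4}$;

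(b) $\displaystyle\int_\Gamma e_N(p_c)\,dc\le C\,\frac{\log^{12}N}{N^8}$.

*If every point of $K$ is regular, the same $C$ and $N_0$ serve for all $p$ in a given bounded subset of $\mathbb R[x]_d$.*

*Proof.* Take $\mathcal P=\{p_c:c\in\Gamma\}$. For the last assertion, let $p$ also range over a compact set. Put

$$s:=C'N^{-1}\log^{5/4}N,\qquad\kappa:=s^4,$$

with $C'$ so large that the degree condition of Proposition 4.1 holds for all large $N$.

(a) We pay for the term $\kappa|x-z|^2$ by changing the linear perturbation, using Minty's parametrization of monotone maps [13]. Let $q:=p-2\kappa|x|^2$. For large $N$ we have $q_{\tilde c}\in\mathcal U$ for all $\tilde c\in\Gamma$.

Remove from $\Gamma$ the points within $4\kappa$ of its boundary and, for each chart, the exceptional set of Lemma 4.2. The remaining set $\Gamma'$ has outer measure at least $\operatorname{vol}\Gamma-Cs^4\log^2(1/s)$.

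For each $\tilde c\in\Gamma'$, choose a minimizer $z$ of $q_{\tilde c}$ on $K$, and put $c:=\tilde c-4\kappa z$. Then $c\in\Gamma$, since $|z|\le1$. The polynomials $p_c$ and $q_{\tilde c}+2\kappa|x-z|^2$ differ by a constant. Hence, by Proposition 4.1,

$$p_c-p_c(z)-\kappa|x-z|^2=q_{\tilde c}-q_{\tilde c}^*+\kappa|x-z|^2\in\mathcal M_N.$$

Thus order $N$ solves $p_c$.

For two points $\tilde c_1,\tilde c_2\in\Gamma'$, adding the two inequalities that express minimality gives $(\tilde c_1-\tilde c_2)\cdot(z_1-z_2)\le0$. Therefore

$$(c_1-c_2)\cdot(\tilde c_1-\tilde c_2)\ge|\tilde c_1-\tilde c_2|^2,$$

and so $|c_1-c_2|\ge|\tilde c_1-\tilde c_2|$. It follows that $\Gamma'$ is the image, under a 1-Lipschitz map, of a set of parameters $c\in\Gamma$ for which order $N$ solves $p_c$. Such a map does not increase outer measure. Since $s^4\log^2(1/s)\le CN^{-4}\log^7N$, this proves (a).

(b) For any $c\in\Gamma$, the polynomial $f:=p_c-p_c^*+2C_0s^4$ exceeds $C_0s^4$ on $K$. So no $f\circ\Phi_a$ has an $s$-plateau, and $f+\kappa|x-z|^2\in\mathcal M_N$ for any $z\in K$. Moreover,

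$$4-|x-z|^2=2(1-|x|^2)+2(1-|z|^2)+|x+z|^2\in\mathcal M_N.$$

Hence $e_N(p_c)\le(2C_0+4)s^4\le CN^{-4}\log^5N$. As $e_N(p_c)$ vanishes outside the set in (a), the result follows. $\square$

**REMARK 4.4.** The regular points form an open subset of $K$, and the set of minimizers is upper semicontinuous in $c$. So the hypothesis holds for a small cube around 0 as soon as the global minimizers of $p$ itself are regular. On the ball, which is used for unconstrained minimization in [10, Theorem 3.4], it holds for every $p$ and $\Gamma$.

*Example 1.* The regularity hypothesis cannot simply be dropped. As in Stengle's example [19], describe $[0,1]$ by $x^3\ge0$ and $1-x^2\ge0$. Take $p=x$ and $\Gamma=[-\frac12,\frac12]$. An element of $\mathcal M_N$ that vanishes at 0 is divisible by $x^2$. So no order solves any $p_c$.

## 5. Optimality of the exponents.

A *corner* of $K$ is a regular point at which at least two inequalities, say $g_1$ and $g_2$, are active. Let $\Phi$ be a chart at a corner, and put

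$$Z:=\{\Phi(-1,-1,w):w\in[-\tfrac12,\tfrac12]^{k-2}\}.$$

The points of $Z$ are regular, and their active inequalities are exactly $g_1$ and $g_2$.

We use the Bernstein–Walsh inequality in the form proved by Sadullaev [17]. If $E$ and $E'$ are compact subsets of an irreducible complex algebraic variety, and $E$ is not pluripolar in that variety, then

$$\sup_{E'}|P|\le C^{\deg P}\sup_E|P|\quad\text{for all polynomials }P. \tag{5.1}$$

When there are no equations, the classical inequality for a real cube suffices.

The obstruction below is the product $g_1g_2$. On the square it was studied by Baldi and Slot [4], and the sharp exponent for that example is announced in [5, Theorem 2.12]. The same exponent for general transversal constraints was conjectured by Baldi and Kočvara, as reported in [5, Remark 2.13]. We need a version that is stable under perturbation.

**LEMMA 5.1.** *There is $\epsilon>0$ such that, for all large $N$ and all $z\in Z$, no $f\in\mathcal M_N$ satisfies*

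$$g_1g_2\le f\le g_1g_2+\epsilon\,(N^{-4}+|x-z|^2)\quad\text{on }K.$$

*Proof.* Suppose that $f=\sum\sigma_jg_j$ does, with $\epsilon\le1$. Write $\sigma_j=P_j^2$, with polynomial vectors $P_j$ of degree at most $N$.

On $E:=\Phi([0,1]^k)$ the equations vanish and all inequalities are at least $b$. So $\|P_j\|\le C$ on $E$, for $j=0$ and for every inequality $g_j$. The connected complex manifold $\Phi(D(0,21))$ is open in one irreducible component of $\{h=0\}$. The set $E$ is a real cube in its coordinates, and so is not pluripolar. Applying (5.1) to inner products with unit vectors gives $\|P_j\|\le e^{CN}$ on $\Phi(D(0,20))$ for these $j$.

Write $z=\Phi(-1,-1,w)$, and put $F(t):=\eta^{-2}f(\Phi(t_1-1,t_2-1,w))$. On this surface $g_1=\eta t_1$ and $g_2=\eta t_2$, and the other inequalities have bounded holomorphic square roots. Hence

$$F=u_0^2+t_1u_1^2+t_2u_2^2,$$

with holomorphic vectors bounded by $e^{CN}$ on $D(0,4)$. Also

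$$t_1t_2\le F\le t_1t_2+C\epsilon(N^{-4}+|t|^2)\quad\text{on }[0,1]^2. \tag{5.2}$$

A holomorphic vector $v$ bounded by $e^{CN}$ on $D(0,4)$ is within $e^{-N}$, on $D(0,2)$, of a Taylor polynomial of degree $O(N)$. Markov's inequality therefore gives, in the supremum norm on $[0,1]^2$,

$$\|\partial^\alpha v\|_\infty\le CN^{2|\alpha|}\big(\|v\|_\infty+e^{-N}\big),\qquad|\alpha|\le2. \tag{5.3}$$

Define a polynomial $\psi$ of degree $N$ by

$$\psi(\sin^2\theta)=\frac{\sin((2N+1)\theta)}{(2N+1)\sin\theta}.$$

Then $\psi(t)^2\le2/(1+N^2t)$ on $[0,1]$, and $\psi\ge1/2$ on $[0,N^{-2}/4]$. Put $\Omega:=\psi(t_1)^2\psi(t_2)^2$ and $v_i:=\Omega u_i$. These vectors satisfy (5.3), and by (5.2),

$$v_0^2+t_1v_1^2+t_2v_2^2=\Omega^2F\le CN^{-4}\quad\text{on }[0,1]^2.$$

Thus $\|v_0\|_\infty\le CN^{-2}$.

For $i=1,2$ and a small constant $b$, we have $\|v_i\|\le Cb^{-1/2}N^{-1}$ where $t_i\ge bN^{-2}$. By (5.3), $v_i$ varies by at most $\frac12(\|v_i\|_\infty+e^{-N})$ across the remaining strip. So $\|v_i\|_\infty\le CN^{-1}$. Using (5.3) again,

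$$\|\partial_1\partial_2v_0\|_\infty\le CN^2,\qquad\|\nabla v_1\|_\infty+\|\nabla v_2\|_\infty\le CN. \tag{5.4}$$

None of these constants depends on $\epsilon$, $z$, or $N$.

Let $\delta:=\tau N^{-2}$ with $0<\tau\le1/4$, and let $\epsilon$ be a sufficiently small multiple of $\tau^3$. By (5.2), $F\le\tau\delta^2$ at $(0,0)$, $(\delta,0)$, and $(0,\delta)$. So $\|v_0\|\le\sqrt\tau\,\delta$ at these three points, and $\|v_1(\delta,0)\|$ and $\|v_2(0,\delta)\|$ are at most $\sqrt{\tau\delta}$. At $(\delta,\delta)$, the bounds (5.4) give

$$\|v_0\|\le3\sqrt\tau\,\delta+CN^2\delta^2\le C\sqrt\tau\,\delta,\qquad\|v_i\|\le\sqrt{\tau\delta}+CN\delta\le C\sqrt{\tau\delta}\quad(i=1,2).$$

Therefore $2^{-8}\delta^2\le(\Omega^2F)(\delta,\delta)\le C\tau\delta^2$. This is false for a small enough constant $\tau$. $\square$

**THEOREM 5.2.** *Let $K$ have an Archimedean description and a corner at which $g_1$ and $g_2$ are active. Let $d\ge\deg(g_1g_2)$, and let $\Gamma$ be a cube centered at 0. There are a nonempty bounded open set $\mathcal O\subset\mathbb R[x]_d$ and constants $b>0$ and $N_0$ such that*

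$$\operatorname{vol}\{c\in\Gamma:e_N(p_c)\ge bN^{-4}\}\ge bN^{-4}\quad\text{for all }p\in\mathcal O\text{ and }N\ge N_0.$$

*In particular, $\int_\Gamma e_N(p_c)\,dc\ge b^2N^{-8}$.*

*Proof.* Fix a small $\mu>0$. Let $\mathcal O$ consist of the polynomials $p=g_1g_2+q$, where $q$ ranges over a small open ball around $\mu|x|^2$. We take the ball so small that $|\nabla q|\le C\mu$ and $\mu I\preceq\nabla^2q\preceq3\mu I$ on $B^n$.

For $z\in Z$, $\lambda\in[0,\mu^2]^e$, and $\alpha\in[0,\mu N^{-2}]^2$, put

$$c:=-\nabla q(z)+\sum_l\lambda_l\nabla h_l(z)+\alpha_1\nabla g_1(z)+\alpha_2\nabla g_2(z). \tag{5.5}$$

Then $|c|\le C\mu$, so $c\in\Gamma$. The polynomial

$$R:=q_c-q_c(z)-\sum_l\lambda_lh_l-\alpha_1g_1-\alpha_2g_2$$

has zero 1-jet at $z$. For small $\mu$ and large $N$, it satisfies $\frac\mu2I\preceq\nabla^2R\preceq4\mu I$ on $B^n$. On $K$ we have

$$p_c-p_c(z)=g_1g_2+\alpha_1g_1+\alpha_2g_2+R.$$

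So $z$ is the unique minimizer of $p_c$. Since $g_i\le C|x-z|$ on $K$ for $i=1,2$, we also get

$$g_1g_2\le p_c-p_c^*\le g_1g_2+C\mu\,(N^{-4}+|x-z|^2)\quad\text{on }K.$$

If $C\mu\le\epsilon/2$, Lemma 5.1 shows that $p_c-p_c^*+\frac\epsilon2N^{-4}\notin\mathcal M_N$. Hence $e_N(p_c)\ge\frac\epsilon2N^{-4}$.

It remains to measure the set of vectors (5.5). The map $(z,\lambda,\alpha)\mapsto c$ is injective, because $c$ determines the minimizer $z$, and regularity then determines $\lambda$ and $\alpha$. Its derivatives in $\lambda$ and $\alpha$ form a basis of the normal space of $Z$. Its derivative along a tangent vector $v$ is $-\nabla^2R(z)v$, whose inner product with $v$ is at most $-\frac\mu2|v|^2$. So its Jacobian is bounded away from zero, uniformly in $N$ and $p$. The domain has measure at least $bN^{-4}$, and the result follows. $\square$

The same exponents hold when all coefficients are random.

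**COROLLARY 5.3.** *Let the description of $K$ be Archimedean, and let every point of $K$ be regular. Let $q$ have a nondegenerate centered Gaussian law on $\mathbb R[x]_d$, with $d\ge2$. Then, for large $N$,*

$$\operatorname{Prob}\{\text{order }N\text{ does not solve }q\}\le CN^{-4}\log^7N,\qquad\mathbb E\,e_N(q)\le CN^{-8}\log^{12}N.$$

*If moreover $K$ has a corner at which $g_1$ and $g_2$ are active, and $d\ge\deg(g_1g_2)$, then*

$$\operatorname{Prob}\{e_N(q)>0\}\ge bN^{-4},\qquad\mathbb E\,e_N(q)\ge bN^{-8}.$$

*In that case, the least order that solves $q$ has a finite moment of order $m>0$ if and only if $m<4$.*

*Proof.* The two events are cones, and $e_N$ is positively homogeneous. So each probability or expectation is a constant multiple of the corresponding Lebesgue integral over any fixed dilate of the covariance ellipsoid.

For the upper bounds, integrate first over the linear coefficients and use the uniform version of Theorem 4.3. For the lower bounds, integrate the inequality of Theorem 5.2 over $p\in\mathcal O$. By Fubini's theorem and translation invariance, $e_N\ge bN^{-4}$ on a subset of measure at least $bN^{-4}$ of a fixed bounded set. The last assertion follows by summing the tail probabilities. $\square$

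*Example 2.* Let $K$ be a simple polytope of dimension $n\ge2$, such as a box or a simplex, described by its facet inequalities. This description is Archimedean [9], every point is regular, and every vertex is a corner. For a Gaussian quadratic objective, the relaxation of order $N$ is thus inexact with probability $N^{-4+o(1)}$, and its mean error is $N^{-8+o(1)}$.

## 6. Conclusion.

For Archimedean problems with regular minimizers, the relaxation of order $N$ gives the exact value and the minimizer for all but a fraction $O(N^{-4}\log^7N)$ of the linear perturbations in a cube. The exponent 4, and the exponent 8 for the mean error, are optimal on every everywhere regular set with a corner.

Three questions remain. We do not know whether the logarithms can be removed. Our constants depend on the constraints and on the degree and size of the objective, and we have not made them explicit. Finally, on sets without corners, such as the ball, we have not determined the optimal exponents.

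## REFERENCES

[1] F. Bach and A. Rudi, *Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials*, SIAM J. Optim., 33 (2023), pp. 2137–2159.

[2] L. Baldi, K. Kozhasov, and L. Slot, *Positive polynomials on the sphere: average-case degree bounds for sum-of-squares representations*, arXiv:2612.39852.

[3] L. Baldi and B. Mourrain, *On the effective Putinar's Positivstellensatz and moment approximation*, Math. Program., 200 (2023), pp. 71–103.

[4] L. Baldi and L. Slot, *Degree bounds for Putinar's Positivstellensatz on the hypercube*, SIAM J. Appl. Algebra Geom., 8 (2024), pp. 1–25.

[5] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638.

[6] C. Fefferman and D. H. Phong, *On positivity of pseudo-differential operators*, Proc. Natl. Acad. Sci. USA, 75 (1978), pp. 4673–4674.

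[7] S. Gribling, E. de Klerk, and J. C. Vera, *Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies*, arXiv:2605.31496.

[8] L. Huang, *Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy*, arXiv:2612.20930.

[9] T. Jacobi and A. Prestel, *Distinguished representations of strictly positive polynomials*, J. Reine Angew. Math., 532 (2001), pp. 223–235.

[10] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM J. Optim., 11 (2001), pp. 796–817.

[11] G. M. Lee and T. S. Pham, *Generic properties for semialgebraic programs*, SIAM J. Optim., 27 (2017), pp. 2061–2084.

[12] M. Marshall, *Representations of non-negative polynomials, degree bounds and applications to optimization*, Canad. J. Math., 61 (2009), pp. 205–221.

[13] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

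[14] J. Nie, *Optimality conditions and finite convergence of Lasserre's hierarchy*, Math. Program., 146 (2014), pp. 97–121.

[15] J. Nie and M. Schweighofer, *On the complexity of Putinar's Positivstellensatz*, J. Complexity, 23 (2007), pp. 135–150.

[16] M. Putinar, *Positive polynomials on compact semi-algebraic sets*, Indiana Univ. Math. J., 42 (1993), pp. 969–984.

[17] A. Sadullaev, *An estimate for polynomials on analytic sets*, Math. USSR-Izv., 20 (1983), pp. 493–502.

[18] C. Scheiderer, *Sums of squares on real algebraic curves*, Math. Z., 245 (2003), pp. 725–760.

[19] G. Stengle, *Complexity estimates for the Schmüdgen Positivstellensatz*, J. Complexity, 12 (1996), pp. 167–174.

[20] Y. Zhao and T. Gan, *Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares*, arXiv:2610.26976.
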